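# Loss Barriers in Normalized Residual Graph Neural Networks: A Sharp √2 Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling every weight matrix to Frobenius norm $c$ caps the gradient expansion of an $L$-layer residual graph convolutional network at $K=(1+c)^L$. We study what this normalization does to the loss landscape. Our networks are bias-free, use ReLU or LeakyReLU, and have a norm-bounded linear encoder and readout. Losses are convex and Lipschitz in the output.

We show that any two normalized networks of width $d$ are joined by a path with loss barrier $O(K^4d^{-1/10})$, provided the Frobenius norms may temporarily grow to $\sqrt2\,c$. The cap $K$ holds along the whole path, and one path serves all graphs at once. For node-averaged losses and features of unit scale, the required width is independent of the number of nodes and depends on depth only through $K$.

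For ReLU, the factor $\sqrt2$ is optimal. With any smaller factor, sufficiently deep networks have, on suitable tasks, bad local minima whose barriers do not shrink with width. For Schatten-$q$ normalization with $2\le q<\infty$, the critical factor is exactly $2^{1/q}$.

## 1 Introduction

Deep graph neural networks (GNNs) often underfit, even with residual connections. Park & Kim (2024) attribute the failure of residual GNNs to *gradient expansion*, the exponential growth of node gradients in diverse directions. Their remedy is to bound the Lipschitz constant of each layer. Since the spectral norm is costly, they rescale each weight matrix to a fixed Frobenius norm $c$, and they train hundreds of layers this way.

A bound on gradients does not tell us whether good solutions can be reached. The normalization confines training to a compact set, which may cut off the routes to lower loss. The standard connectivity theorems for deep networks do not settle the matter. They leave the weights unconstrained, and they need a layer at least as wide as the number of samples.

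In this work, we analyze the landscape of the normalized non-linear model. The deciding quantity is the *slack* $\gamma$: a path between two normalized networks may use weights of norm up to $\gamma c$.

* **Slack $\sqrt2$ suffices** (Theorem 1). For positively homogeneous activations, the outputs along a suitable path stay within relative error $\varepsilon$ of the segment between the endpoint outputs, once the width is polynomial in $K/\varepsilon$. This holds for every pair of normalized networks, and for all graphs simultaneously. Hence the barriers of convex Lipschitz losses vanish as the width grows.
* **Less slack does not suffice** (Theorems 2 and 3). Take ReLU, any $\gamma<\sqrt2$, sufficient depth, and a graph with nodes more than $2L$ apart. There are features and a hinge loss for which bad local minima exist at every width. For a related family of convex losses, descent methods fail with probability at least $1-1/k$, where $k$ is the number of such distant nodes.

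The threshold has a simple source. To replace one feature by another without raising the loss, the network must carry both for a while. Carrying two features costs nothing in spectral norm, but it costs a factor $\sqrt2$ in Frobenius norm. Indeed, the spectral norms along our paths never exceed $c$. The barriers therefore come from using the Frobenius norm in place of the Lipschitz constant.

## 2 Related Work

Several studies consider the optimization of deep GNNs. Xu et al. (2021) prove convergence of gradient flow for linear GNNs under a singular value condition along the trajectory. Park & Kim (2024) give upper bounds on the gradient similarity of linear models. Keriven (2025) shows that backward oversmoothing creates near-stationary points of high loss in non-residual GNNs. These results do not describe the landscape of the normalized model.

Another line of work studies the connectivity of sublevel sets. Freeman & Bruna (2017) prove that barriers vanish with width for ReLU networks with one hidden layer. Venturi et al. (2019) and Baturin (2026) develop this shallow theory further. Nguyen (2019) proves exact connectivity for unconstrained deep networks whose width scales with the sample size. Kuditipudi et al. (2019) connect deep networks that are assumed stable under dropout or noise, and Shevchenko & Mondelli (2020) verify dropout stability for SGD solutions in a mean-field scaling. We borrow their plan of freeing channels and running two networks side by side; parallel subnetworks also underlie Haeffele & Vidal (2017). Our contribution is to free channels in *every* normalized network, uniformly over graphs and without leaving the constraint set, and to show that the cost of running two networks is unavoidable.

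The compression step uses Maurey's sampling method (Pisier, 1981), which Barron & Klusowski (2018) apply to deep networks. Golowich et al. (2018) use low-rank approximation under Schatten constraints to bound sample complexity. Jacot et al. (2022) show that $N(N+1)$ neurons per layer suffice to attain the optimum under weight decay on $N$ samples. The idea that a Frobenius penalty in a deep network charges for rank appears in Jacot (2023), and Wang & Jacot (2024) study the resulting local minima in linear networks. Lemma 2 turns this idea into a sharp inequality for residual ReLU layers.

## 3 Preliminary

### 3.1 Residual graph convolutional networks

An *input* is a pair $(\hat A,X)$ with $X\in\mathbb R^{N\times p}$, $\hat A\in\mathbb R^{N\times N}$ and $\|\hat A\|_2\le1$, for any $N$. Here $\|\cdot\|_2$ is the spectral norm. The main example is the normalized adjacency matrix $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ of a graph with self-loops.

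A network of width $d$ has parameters $\theta=(E,W^{(0)},\dots,W^{(L-1)},R)$, with $E\in\mathbb R^{p\times d}$, $W^{(\ell)}\in\mathbb R^{d\times d}$ and $R\in\mathbb R^{d\times k}$. It computes
$$X^{(0)}=XE,\qquad X^{(\ell+1)}=X^{(\ell)}+\sigma\big(\hat AX^{(\ell)}W^{(\ell)}\big),\qquad Z_\theta=X^{(L)}R.$$
Throughout, $\sigma$ acts entrywise, is 1-Lipschitz, and satisfies $\sigma(tx)=t\sigma(x)$ for $t\ge0$. This covers ReLU, LeakyReLU and the identity.

A network is *supported on* a set of channels if the columns of $E$, the rows of $R$, and the rows and columns of every $W^{(\ell)}$ vanish outside that set. We write $|\cdot|$ for the Euclidean norm.

### 3.2 Normalization and barrier measure

Fix $c>0$ and $2\le q<\infty$. The Schatten norm $\|W\|_{S_q}$ is the $\ell_q$ norm of the singular values, so $q=2$ gives the Frobenius norm. For $\gamma,b\ge1$, let
$$\Theta_d(\gamma,b)=\big\{\theta:\ \|E\|_F\le b,\ \|R\|_F\le b,\ \|W^{(\ell)}\|_{S_q}\le\gamma c\ \text{ for all }\ell\big\}.$$
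The *normalized networks* form the set $\Theta_d=\Theta_d(1,1)$. Park & Kim (2024) impose the equality $\|W^{(\ell)}\|_F=c$. An inequality can be turned into an equality, without changing the output, by adding one disconnected channel whose self-weight absorbs the unused norm.

Set $K=(1+c)^L$, and note that $cL\le K-1$. Let $\mu(Y)$ be the Frobenius distance from $Y$ to the matrices with identical rows. If all $\|W^{(\ell)}\|_2\le c$, back-propagation gives
$$\mu\Big(\frac{\partial\mathcal L}{\partial X^{(\ell)}}\Big)\le\Big\|\frac{\partial\mathcal L}{\partial X^{(\ell)}}\Big\|_F\le K\Big\|\frac{\partial\mathcal L}{\partial X^{(L)}}\Big\|_F.\tag{1}$$
Thus $K$ caps the gradient expansion.

We consider losses $\mathcal L(\theta)=\Phi(Z_\theta)$, where $\Phi$ is convex and
$$|\Phi(Z)-\Phi(Z')|\le G\,\|Z-Z'\|_F/\|X\|_F.\tag{2}$$
For example, if the feature rows have unit norm and $\Phi$ is the cross-entropy averaged over a fraction $\rho$ of the nodes, then (2) holds with $G=\sqrt{2/\rho}$ for every $N$.

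The *barrier with slack $\gamma$* between $\theta_0,\theta_1\in\Theta_d$ is
$$B_\gamma(\theta_0,\theta_1)=\inf_{\theta(\cdot)}\max_t\mathcal L(\theta(t))-\max\{\mathcal L(\theta_0),\mathcal L(\theta_1)\},$$
where the infimum is over continuous paths from $\theta_0$ to $\theta_1$ in $\Theta_d(\gamma,1)$.

## 4 Vanishing and Persistent Barriers

We first show that barriers vanish with slack $2^{1/q}$, and then that they persist below it. All proofs are in the appendix.

### 4.1 Barriers vanish at the critical slack

The main step shows that a normalized network can be continuously emptied of almost all its channels.

**Lemma 1 (Channel compression).** *Let $\theta\in\Theta_d$ and let $n\ge1$ be an integer. There is a continuous path $\theta(t)$ in $\Theta_d$, from $\theta$ to a network supported on at most $n$ channels, such that for all $t$ and all inputs,*
$$\|Z_{\theta(t)}-Z_\theta\|_F\le24K^4\,n^{-1/(3q+4)}\,\|X\|_F.$$

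A residual channel is shared by all layers, so one subsample has to serve every layer. A channel that is unimportant on average may dominate a few layers, and resampling it would violate their norm bounds. The proof first removes such occurrences at a small total cost, and only then subsamples. This is why $L$ enters only through $K$.

**Theorem 1 (Vanishing barriers).** *Let $d\ge3$ and $\varepsilon_d=30K^4d^{-1/(3q+4)}$. For any $\theta_0,\theta_1\in\Theta_d$, there are a continuous path $\theta(t)$ from $\theta_0$ to $\theta_1$ in $\Theta_d(2^{1/q},1)$ and a continuous non-decreasing function $s(t)$ from $0$ to $1$ with the following properties.*

1. *Along the path, $\|W^{(\ell)}(t)\|_2\le c$ for every $\ell$, so (1) holds.*
2. *For all $t$ and all inputs,*
$$\big\|Z_{\theta(t)}-(1-s(t))Z_{\theta_0}-s(t)Z_{\theta_1}\big\|_F\le\varepsilon_d\|X\|_F.$$

The path is chosen without knowing the graph, the features or the labels. It therefore controls the test loss as well as the training loss.

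**Corollary 1.** *Let $d\ge3$. For every input and every convex loss satisfying (2), we have $B_{2^{1/q}}(\theta_0,\theta_1)\le G\varepsilon_d$ for all $\theta_0,\theta_1\in\Theta_d$. In particular, slack $2^{1/q}$ lets every $\theta_0\in\Theta_d$ reach a global minimizer over $\Theta_d$ without the loss exceeding $\mathcal L(\theta_0)+G\varepsilon_d$. Moreover,*
$$\min_{\Theta_d}\mathcal L\le\inf_{d'\ge1}\min_{\Theta_{d'}}\mathcal L+G\varepsilon_d.$$

If $c=T/L$, then $K\le e^T$, and a single width works for all depths.

> With $\sqrt2$ slack in the Frobenius norm, a width polynomial in the gradient expansion bound makes all barriers small, on graphs of any size.

### 4.2 Barriers persist below the critical slack

A non-linear network might conceivably pack two features into one direction and avoid the factor $2^{1/q}$. The next lemma rules this out. For row vectors $x,y$, define
$$\omega(x,y)=|x|\,|y|\,\sin\big(\min\{\angle(x,y),\pi/2\}\big),$$
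with $\omega=0$ if either vector vanishes. For an acute pair, this is the area of the parallelogram they span. The area alone would not work, because ReLU can make an antiparallel pair linearly independent.

**Lemma 2 (Expansion of two directions).** *Let $\sigma$ be ReLU and $F(x)=x+\sigma(xW)$. For all $x,y$,*
$$\omega(F(x),F(y))\le\big(1+2^{-1/q}\|W\|_{S_q}\big)^2\,\omega(x,y).$$
*In addition, if $x\cdot w>0>y\cdot w$, then $|x\cdot w|\,|y\cdot w|\le|w|^2\omega(x,y)$.*

A normalized layer can amplify one vector by $1+c$. Lemma 2 limits two vectors that must remain distinguishable to the geometric mean rate $1+2^{-1/q}c$.

**Theorem 2 (Persistent barriers).** *Let $\sigma$ be ReLU, $1\le\gamma<2^{1/q}$, $b\ge1$, $k\ge2$ and $0<a\le1/k$. Suppose $L$ is large enough that*
$$\delta:=b^2\Big(\frac{1+2^{-1/q}\gamma c}{1+c}\Big)^L<\frac a{2k}.\tag{3}$$
*Let $\hat A$ be the normalized adjacency matrix of any graph containing $k$ nodes at pairwise distance greater than $2L$. There are features with $p=k$ and a multi-class hinge loss on these nodes such that the following holds for every width $d\ge1$.*

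*There are networks $\theta_1,\dots,\theta_k\in\Theta_d$, with $\|W^{(\ell)}\|_{S_q}=c$ in every layer, and disjoint relatively open sets $O_j\subset\Theta_d(\gamma,b)$ containing $\theta_j$, such that:*

1. *$\mathcal L(\theta_1)=(k-1)a$, whereas $\mathcal L\ge1-\delta>\mathcal L(\theta_1)$ on $O_2,\dots,O_k$.*
2. *Every path in $\Theta_d(\gamma,b)$ that starts at $\theta_j$ and leaves $O_j$ reaches a loss of at least $\mathcal L(\theta_j)+a/2$.*

*Consequently, each of $O_2,\dots,O_k$ contains a local minimum that is not global. The same holds after restricting to any closed subset containing $\theta_1,\dots,\theta_k$, such as the set where all $\|W^{(\ell)}\|_{S_q}=c$.*

For small $a$, the optimum is close to $0$, while the bad minima have loss at least about $1$. Since $b$ is arbitrary, relaxing the encoder and readout bounds by a constant factor does not help. We also have
$$\delta\le b^2\exp\Big(-(1-2^{-1/q}\gamma)\frac{cL}{1+c}\Big).$$
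So for a large enough constant $T$, the theorem applies with $c=T/L$ at every depth $L\ge T$, even though the gradient expansion stays below $e^T$.

Together, Corollary 1 and Theorem 2 give the exact threshold.

> For ReLU and any $c>0$, the barriers between normalized networks vanish as $d\to\infty$, for every depth, input and convex Lipschitz loss, if and only if $\gamma\ge2^{1/q}$.

## 5 Analysis on Training and Width

### 5.1 Does descent fall into the bad valleys?

A *descent method* assigns to a loss and a random seed a continuous path of parameters along which the loss does not increase. We require that it cannot see below its current level. Precisely, if $\max\{\mathcal L,h\}=\max\{\mathcal L',h\}$ on the parameter set, then for each seed the two paths agree up to and including the first time the loss is at most $h$. This models projected gradient flow from any initialization chosen without the labels.

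**Theorem 3 (Failure of descent).** *Under the assumptions of Theorem 2, and with the same features, there are convex Lipschitz losses $\mathcal L_1,\dots,\mathcal L_k\ge0$, each with minimum $0$ over $\Theta_d$, such that the following holds. For every $d$ and every descent method on $\Theta_d(\gamma,b)$, there is a $j$ for which, with probability at least $1-1/k$, the method never brings $\mathcal L_j$ below $1-2a$.*

### 5.2 Must the width grow with gradient expansion?

Theorem 1 reaches accuracy $\varepsilon$ at a width polynomial in $K/\varepsilon$. Some polynomial dependence is necessary, whatever the slack.

**Proposition 1.** *Let $\sigma$ be ReLU, $L=1$, $p=2d$ and $k=1$. There are $\theta_0,\theta_1\in\Theta_d$ such that any width-$d$ network $\theta$ satisfying $\|Z_\theta-\frac12(Z_{\theta_0}+Z_{\theta_1})\|_F\le\varepsilon\|X\|_F$ on all inputs has $\varepsilon\ge\frac14(K-1)d^{-1-1/q}$.*

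## 6 Conclusion

We analyzed the loss landscape of residual GCNs under the normalization used to tame gradient expansion. The normalization makes every network compressible to a width that does not depend on the graph, and barriers vanish once the Frobenius norms may temporarily grow by $\sqrt2$. For ReLU, no smaller factor works in general, at any width. Higher Schatten norms lower the critical factor. For instance, $\|W\|_{S_4}=\|W^\top W\|_F^{1/2}$ costs one matrix product and has critical slack $2^{1/4}\approx1.19$.

**Limitation.** Theorem 1 shows that good paths exist, and we do not prove that gradient descent finds them. Its exponents are not optimized, and it is informative only at very large widths. Theorems 2 and 3 are worst-case statements, and we ran no experiments on how often such barriers arise. The proofs do not cover biases, attention, or non-homogeneous activations such as GELU.

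## References

* A. Barron and J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv preprint, 2018.
* S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
* C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.
* N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
* B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
* A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.
* A. Jacot, E. Golikov, C. Hongler, and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*, 2022.
* N. Keriven. Backward oversmoothing: why is it hard to train deep graph neural networks? arXiv:2505.16736, 2025.
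* R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
* M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
* Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.
* M. Park and D. Kim. Taming gradient oversmoothing and expansion in graph neural networks. arXiv:2410.04824, 2024.
* G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
* A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.
* L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
* Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. *ICLR*, 2024.
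* K. Xu, M. Zhang, S. Jegelka, and K. Kawaguchi. Optimization of graph neural networks: implicit acceleration by skip connections and more depth. *ICML*, 2021.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 1

If $d\le n$, the constant path works, so assume $d>n$. By homogeneity, we may assume $\|X\|_F=1$. Write $W_\ell$ for $W^{(\ell)}$, and put $T=cL$. Then $T\le K$ and $1+KT\le K^2$. Every network in $\Theta_d$ satisfies $\|X^{(\ell)}\|_F\le(1+c)^\ell$.

We use the following stability estimate. Fix a network in $\Theta_d$. Say that matrices $Y^{(0)},\dots,Y^{(L)}$ have *defect* at most $\eta$ for this network if
$$\Big\|Y^{(\ell)}-XE-\sum_{j<\ell}\sigma(\hat AY^{(j)}W_j)\Big\|_F\le\eta\qquad(0\le\ell\le L).$$
The errors $e_\ell=\|Y^{(\ell)}-X^{(\ell)}\|_F$ then satisfy $e_\ell\le\eta+c\sum_{j<\ell}e_j$. By induction $e_\ell\le\eta(1+c)^\ell$, so
$$\|Y^{(L)}R-Z_\theta\|_F\le K\eta.\tag{4}$$

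Set
$$\tau=n^{-1/(3q+4)},\qquad r=\lceil\tau^{-q}\rceil,\qquad M=2\tau^{-q-1},\qquad\lambda=M\sqrt{r/n}.$$
Then $r\le n<d$, $r\le2\tau^{-q}$ and $M\ge2$. Also
$$r^{-1/q}\le\tau,\qquad r/M\le\tau,\qquad\lambda\le2\sqrt2\,\tau.\tag{5}$$
The path has three steps. In each step, $Y^{(\ell)}$ denotes the representations of the network at the start of that step.

**Step 1: reduce the rank.** In each $W_\ell$, shrink all but the $r$ largest singular values linearly to zero. The path stays in $\Theta_d$, and $W_\ell$ moves by at most $cr^{-1/q}$ in spectral norm. For each network on the path, the $Y^{(\ell)}$ have defect at most $r^{-1/q}\sum_jc(1+c)^j\le Kr^{-1/q}$. By (4), the output moves by at most $K^2r^{-1/q}$.

Now $W_\ell=U_\ell\Sigma_\ell V_\ell^\top$, where $U_\ell,V_\ell\in\mathbb R^{d\times r}$ have orthonormal columns and $\|\Sigma_\ell\|_{S_q}\le c$. Denote their rows by $u_{\ell i}$ and $v_{\ell i}$. Choose a probability vector $m$ with positive entries such that
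$$4m_i\ge|E_{:i}|^2+|R_{i:}|^2+\frac1{rL}\sum_\ell|v_{\ell i}|^2.\tag{6}$$
This is possible because the right-hand sides sum to at most $3$.

**Step 2: remove exceptional rows.** Let
$$I_\ell=\{i:|u_{\ell i}|>M\sqrt{m_i}\},\qquad J_\ell=\{i:|v_{\ell i}|>M\sqrt{m_i}\}.$$
Shrink the rows $I_\ell$ of $U_\ell$ and the rows $J_\ell$ of $V_\ell$ linearly to zero. This replaces $W_\ell$ by $P_\ell W_\ell Q_\ell$, where $P_\ell,Q_\ell$ are diagonal with entries in $[0,1]$. So the path stays in $\Theta_d$.

By Cauchy–Schwarz and (6), the columns of $Y^{(\ell)}$ satisfy
$$|Y^{(\ell)}_{:i}|\le|E_{:i}|+cK\sum_j|v_{ji}|\le2\sqrt{m_i}+2KT\sqrt{rm_i}\le2K^2\sqrt{rm_i}.$$
Since $\sum_{i\in I_j}m_i\le r/M^2$, we get $\|Y^{(j)}(I-P_j)\|_F\le2K^2r/M$.

The defect at layer $\ell$ is the norm of
$$\sum_{j<\ell}\big[\sigma(\hat AY^{(j)}W_j)-\sigma(\hat AY^{(j)}P_jW_j)\big]+\sum_{j<\ell}\big[\sigma(\hat AY^{(j)}P_jW_j)-\sigma(\hat AY^{(j)}P_jW_jQ_j)\big].$$
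The first sum has norm at most $2TK^2r/M$. Column $i$ of the second sum has norm at most
$$cK\sum_{j:\,i\in J_j}|v_{ji}|\le\frac{cK}{M\sqrt{m_i}}\sum_j|v_{ji}|^2\le\frac{4KTr}M\sqrt{m_i}.$$
So the second sum has Frobenius norm at most $4KTr/M$. By (4), the output moves by at most $6K^4r/M$.

We keep the names $U_\ell,V_\ell$ for the truncated matrices. Each of $U_\ell$, $V_\ell$, $E^\top$ and $R$ now has spectral norm at most $1$, squared Frobenius norm at most $r$, and $i$-th row of length at most $M\sqrt{m_i}$.

**Step 3: resample the channels.** Draw $i_1,\dots,i_n$ independently from $m$. Let $S$ be diagonal with $S_{ii}=\#\{\alpha:i_\alpha=i\}/(nm_i)$, so that $\mathbb ES=I$. Put $S_t=(1-t)I+tS$ and
$$g_\ell=\|U_\ell^\top(S-I)U_\ell\|_F+\|V_\ell^\top(S-I)V_\ell\|_F,$$
$$g_E=|\operatorname{tr}E(S-I)E^\top|,\qquad g_R=|\operatorname{tr}R^\top(S-I)R|.$$
For $t\in[0,1]$, define
$$E(t)=\frac{ES_t^{1/2}}{\sqrt{1+tg_E}},\qquad W_\ell(t)=\frac{S_t^{1/2}W_\ell S_t^{1/2}}{1+tg_\ell},\qquad R(t)=\frac{S_t^{1/2}R}{\sqrt{1+tg_R}}.$$
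Both $\|S_t^{1/2}U_\ell\|_2^2$ and $\|S_t^{1/2}V_\ell\|_2^2$ are at most $1+tg_\ell$. Likewise, $\|ES_t^{1/2}\|_F^2\le1+tg_E$ and $\|S_t^{1/2}R\|_F^2\le1+tg_R$. Hence the path lies in $\Theta_d$. It starts at the network from Step 2 and ends at one supported on at most $n$ channels.

*An error bound that is independent of the input.* For a matrix $B$ with $d$ rows, define
$$\Delta_j(B)=\sup_{|h|\le1}\big|\sigma(hV_j^\top)(S-I)B\big|,\qquad\Gamma(B)=\|E(S-I)B\|_F+\sum_{j<L}c(1+c)^j\Delta_j(B),$$
where $h$ ranges over row vectors in $\mathbb R^r$. We have $Y^{(\ell)}=XE+\sum_{j<\ell}\sigma(H_jV_j^\top)$, where $H_j=\hat AY^{(j)}U_j\Sigma_j$ and $\|H_j\|_F\le c(1+c)^j$. Applying homogeneity to each row of $H_j$ gives
$$\|Y^{(\ell)}(S-I)B\|_F\le\Gamma(B).\tag{7}$$

Homogeneity also gives
$$Y^{(\ell)}S_t^{1/2}=XES_t^{1/2}+\sum_{j<\ell}\sigma\big(\hat AY^{(j)}W_jS_t^{1/2}\big).$$
We bound the defect of the matrices $Y^{(\ell)}S_t^{1/2}$ for the network at time $t$. The encoder contributes at most $\sqrt{1+tg_E}-1\le g_E$. For layer $j$,
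$$Y^{(j)}W_jS_t^{1/2}-Y^{(j)}S_t^{1/2}W_j(t)=\frac t{1+tg_j}\,Y^{(j)}\big[g_jI-(S-I)\big]U_j\Sigma_jV_j^\top S_t^{1/2}.$$
By (7), this has norm at most $c(Kg_j+\Gamma(U_j))$. For the readout, (7) gives
$$\|Y^{(L)}S_t^{1/2}R(t)-Y^{(L)}R\|_F\le\Gamma(R)+Kg_R.$$
By (4), for all $t$ and all inputs, the output moves by at most
$$\mathcal E=K\Big[g_E+c\sum_j\big(Kg_j+\Gamma(U_j)\big)\Big]+\Gamma(R)+Kg_R.$$

*The expectation of $\mathcal E$.* Let $C,B$ be any of $U_\ell,V_\ell,E^\top,R$. The matrix $C^\top SB$ is an average of $n$ independent terms with mean $C^\top B$. Therefore
$$\mathbb E\|C^\top(S-I)B\|_F^2\le\frac1n\sum_i\frac{|C_{i:}|^2|B_{i:}|^2}{m_i}\le\lambda^2.$$
This gives $\mathbb Eg_\ell\le2\lambda$. The same variance computation for the traces gives $\mathbb Eg_E\le\lambda$ and $\mathbb Eg_R\le\lambda$.

Next fix a column $\beta$ of $B$. The corresponding coordinate of $\sigma(hV_j^\top)(S-I)B$ equals $\frac1n\sum_\alpha f_h(i_\alpha)-\mathbb Ef_h$, where
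$$f_h(i)=\operatorname{sign}(\beta_i)\,\sigma\big(h\cdot v_{ji}\,|\beta_i|/m_i\big).$$
We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) in the following form. For independent uniform signs $\xi_\alpha$, 1-Lipschitz functions $\phi_\alpha$ with $\phi_\alpha(0)=0$, and a bounded set $\mathcal T\subset\mathbb R^n$,
$$\mathbb E\sup_{z\in\mathcal T}\Big|\sum_\alpha\xi_\alpha\phi_\alpha(z_\alpha)\Big|^2\le4\,\mathbb E\sup_{z\in\mathcal T}\Big|\sum_\alpha\xi_\alpha z_\alpha\Big|^2.$$
Symmetrization costs another factor $4$ in the second moment. Hence
$$\mathbb E\sup_{|h|\le1}\Big|\frac1n\sum_\alpha f_h(i_\alpha)-\mathbb Ef_h\Big|^2\le16\,\mathbb E\Big|\frac1n\sum_\alpha\xi_\alpha\frac{|\beta_{i_\alpha}|}{m_{i_\alpha}}v_{ji_\alpha}\Big|^2\le\frac{16M^2|\beta|^2}n.$$
Summing over the columns of $B$ gives $\mathbb E\Delta_j(B)^2\le16\lambda^2$. Thus $\mathbb E\Gamma(B)\le\lambda+4\lambda(K-1)\le4K\lambda$, and
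$$\mathbb E\mathcal E\le6K\lambda(1+KT)\le6K^3\lambda.$$
Fix a sample with $\mathcal E\le6K^3\lambda$. This choice does not depend on the input.

By (5), the total error of the three steps is at most
$$K^2\tau+6K^4\tau+12\sqrt2\,K^3\tau\le24K^4\tau.\qquad\square$$

### A.2 Proof of Theorem 1

We first describe a *transfer* between networks $\theta,\theta'\in\Theta_d$ with disjoint supports. It has three stages.

1. Move each weight matrix linearly from $W_\ell$ to $W_\ell+W'_\ell$. The new channels receive no input, so the output does not change.
2. For $\varphi\in[0,\pi/2]$, use the encoder $E\cos\varphi+E'\sin\varphi$ and the readout $R\cos\varphi+R'\sin\varphi$. Both have Frobenius norm at most $1$. The two blocks of channels do not interact, so by homogeneity the output is $\cos^2\varphi\,Z_\theta+\sin^2\varphi\,Z_{\theta'}$.
3. Move each weight matrix linearly from $W_\ell+W'_\ell$ to $W'_\ell$. Again the output does not change.

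Throughout, each weight matrix is block diagonal, with two blocks of Schatten norm at most $c$. So its Schatten norm is at most $2^{1/q}c$, and its spectral norm is at most $c$.

Let $n=\lfloor d/3\rfloor\ge d/5$. Since $24\cdot5^{1/10}<30$, the error in Lemma 1 is at most $\varepsilon_d\|X\|_F$. Use the lemma to compress $\theta_0$ and $\theta_1$ to networks $\bar\theta_0$ and $\bar\theta_1$. At least $n$ channels lie outside both supports. Let $\tilde\theta_1$ be a copy of $\bar\theta_1$ placed on these channels. It computes the same function as $\bar\theta_1$.

Now concatenate four paths:

* the compression from $\theta_0$ to $\bar\theta_0$, with $s=0$;
* the transfer from $\bar\theta_0$ to $\tilde\theta_1$, with $s=0$, $s=\sin^2\varphi$ and $s=1$ in its three stages;
* the transfer from $\tilde\theta_1$ to $\bar\theta_1$, with $s=1$;
* the reversed compression from $\bar\theta_1$ to $\theta_1$, with $s=1$.

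On the first and last paths, both claims follow from Lemma 1. On the transfers, the output is exactly $(1-s)Z_{\bar\theta_0}+sZ_{\bar\theta_1}$, which is within $\varepsilon_d\|X\|_F$ of $(1-s)Z_{\theta_0}+sZ_{\theta_1}$. $\square$

### A.3 Proof of Corollary 1

Along the path of Theorem 1, convexity and (2) give
$$\mathcal L(\theta(t))\le(1-s(t))\mathcal L(\theta_0)+s(t)\mathcal L(\theta_1)+G\varepsilon_d.$$
This bounds the barrier. Since $\Theta_d$ is compact, we may take $\theta_1$ to be a minimizer. For the last claim, use Lemma 1 to compress any network in $\Theta_{d'}$ to at most $d$ channels, and regard the result as an element of $\Theta_d$. Its loss changes by at most $G\varepsilon_d$. $\square$

### A.4 Proof of Lemma 2

The claims are trivial if $x$ or $y$ is zero. By homogeneity, assume $|x|=|y|=1$. Let $\psi$ be their angle and $\Pi$ their span. If $\psi=0$, both sides of the first claim vanish and the second claim is vacuous. So assume $\psi>0$.

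**A linear inequality.** If $\psi\le\pi/2$ and $B$ is a linear map from the plane $\Pi$ to a Euclidean space, then
$$\omega(xB,yB)\le\tfrac12\|B\|_F^2\sin\psi.\tag{8}$$
Indeed, if $xB\cdot yB\ge0$, the left side equals $s_1(B)s_2(B)\sin\psi$, where $s_i$ denotes the singular values, and $s_1s_2\le\frac12\|B\|_F^2$. Otherwise,
$$\|B\|_F^2=\frac{|xB|^2+|yB|^2-2\cos\psi\,(xB\cdot yB)}{\sin^2\psi}\ge\frac{2|xB|\,|yB|}{\sin\psi},$$
which again gives (8).

Taking $B$ to be the functional $z\mapsto z\cdot w$ proves the second claim for $\psi\le\pi/2$. For $\psi>\pi/2$, we have $\omega(x,y)=1$, and that claim follows from Cauchy–Schwarz.

**The ReLU layer.** Let $w_i$ be the orthogonal projection of the $i$-th column of $W$ onto $\Pi$, and put $\kappa^2=\sum_i|w_i|^2$. Since $\dim\Pi\le2$ and $q\ge2$,
$$\kappa^2\le s_1(W)^2+s_2(W)^2\le2^{1-2/q}\|W\|_{S_q}^2.$$
It therefore suffices to prove the first claim with the factor $(1+\kappa/\sqrt2)^2$. Write $\alpha_i=\sigma(x\cdot w_i)$ and $\beta_i=\sigma(y\cdot w_i)$, so that $F(x)=x+\alpha$ and $F(y)=y+\beta$.

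Suppose $\psi>\pi/2$. Since $\alpha_i,\beta_i\ge0$ and $x\cdot y<0$,
$$\alpha_i^2+\beta_i^2=w_i\cdot(\alpha_ix+\beta_iy)\le|w_i|\sqrt{\alpha_i^2+\beta_i^2}.$$
Hence $|\alpha|^2+|\beta|^2\le\kappa^2$, and
$$\omega(F(x),F(y))\le(1+|\alpha|)(1+|\beta|)\le(1+\kappa/\sqrt2)^2.$$

Suppose $\psi\le\pi/2$. The vector in $\Pi$ whose inner products with $x,y$ are $(t_1,t_2)$ has squared length
$$(t_1^2+t_2^2-2t_1t_2\cos\psi)/\sin^2\psi.$$
Applying ReLU to $(t_1,t_2)$ does not increase this quantity. This is clear when the signs agree. When they differ, all three terms in the numerator are nonnegative, and ReLU deletes two of them.

So there are $\tilde w_i\in\Pi$ with $|\tilde w_i|\le|w_i|$, $x\cdot\tilde w_i=\alpha_i$ and $y\cdot\tilde w_i=\beta_i$. The linear map $B:z\mapsto z+(z\cdot\tilde w_i)_i$ on $\Pi$ agrees with $F$ at $x$ and $y$, and $\|B\|_F\le\sqrt2+\kappa$. Now (8) gives the claim. $\square$

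### A.5 Proof of Theorem 2

**The task.** Let $v_1,\dots,v_k$ be the distant nodes. Their balls of radius $L$ are disjoint. For $u$ in the ball around $v_j$, put $\zeta_u=(\tilde D_{uu}/\tilde D_{v_jv_j})^{1/2}$ and $X_u=\zeta_ue_j^\top/K$, where $e_j$ is the $j$-th standard basis vector. All other nodes have feature zero.

Define
$$x_j^{(0)}=E_{j:}/K,\qquad x_j^{(\ell+1)}=x_j^{(\ell)}+\sigma\big(x_j^{(\ell)}W^{(\ell)}\big).$$
The vector $\tilde D^{1/2}\mathbf 1$ is fixed by $\hat A$. By homogeneity and induction, $X_u^{(\ell)}=\zeta_ux_j^{(\ell)}$ whenever $u$ is within distance $L-\ell$ of $v_j$. In particular, the output at $v_j$ is $x_j^{(L)}R$.

Give node $v_j$ the label $j$. Define its margin and the loss by
$$\nu_j=Z_{v_j,j}-\max_{i\ne j}Z_{v_j,i},\qquad\mathcal L=(1-\nu_1)_++\sum_{j=2}^k(a-\nu_j)_+.$$
This loss is convex and Lipschitz in $Z$.

**At most one margin exceeds $\delta$.** Let $\theta\in\Theta_d(\gamma,b)$ satisfy $\nu_i,\nu_j>0$ with $i\ne j$. The vector $w=R(e_i-e_j)$ satisfies $|w|^2\le2b^2$, $x_i^{(L)}\cdot w\ge\nu_i$ and $x_j^{(L)}\cdot w\le-\nu_j$. Also,
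$$\omega\big(x_i^{(0)},x_j^{(0)}\big)\le\frac{|E_{i:}|\,|E_{j:}|}{K^2}\le\frac{b^2}{2K^2}.$$
Applying Lemma 2 to every layer, and then to $w$, gives
$$\nu_i\nu_j\le2b^2\,(1+2^{-1/q}\gamma c)^{2L}\,\frac{b^2}{2K^2}=\delta^2.$$
So the relatively open sets $O_j=\{\theta\in\Theta_d(\gamma,b):\nu_j>\delta\}$ are pairwise disjoint.

**The valleys.** Let $f$ be the first standard basis vector of $\mathbb R^d$. Define $\theta_j$ by $E=e_jf^\top$, $W^{(\ell)}=cff^\top$ and $R=fe_j^\top$. This network has $\nu_j=1$, and $\nu_i=0$ for $i\ne j$. Writing $\Lambda=1+(k-1)a$, we get
$$\mathcal L(\theta_1)=\Lambda-1,\qquad\mathcal L(\theta_j)=\Lambda-a\quad(j\ge2).$$
On $O_j$ with $j\ge2$, we have $\nu_1\le\delta$. Hence $\mathcal L\ge1-\delta>1-a\ge(k-1)a$, which proves the first claim.

A relative boundary point of $O_j$ lies in none of the disjoint open sets $O_i$. All its margins are therefore at most $\delta$. By (3), its loss is at least
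$$\Lambda-k\delta>\Lambda-a/2\ge\mathcal L(\theta_j)+a/2.$$
Every path leaving $O_j$ meets this boundary, which proves the second claim.

Finally, minimize $\mathcal L$ over the compact closure of $O_j$. The minimizer is not on the boundary, so it is a local minimum. For $j\ge2$, it is not global. The same argument applies within any closed subset containing $\theta_1,\dots,\theta_k$. $\square$

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 3

Keep the notation of Appendix A.5. Put $h=1-a/2$ and
$$\Psi=\max\Big\{0,\ 1-\sum_i\nu_i,\ \Big(1+\frac2a\Big)\max_i(-\nu_i)\Big\},\qquad\mathcal L_j=\max\{\Psi,\ 1-a-\nu_j\}.$$
Each $\mathcal L_j$ is nonnegative, convex and Lipschitz in $Z$, and $\mathcal L_j(\theta_j)=0$.

If $\nu_j\ge-a/2$, then $1-a-\nu_j\le h$. If $\nu_j<-a/2$, then $\Psi\ge1-\nu_j$. In both cases,
$$\max\{\mathcal L_j,h\}=\max\{\Psi,h\}.$$
So for a fixed seed, the paths for the $k$ losses coincide until they first enter the common sublevel set $\{\mathcal L_j\le h\}=\{\Psi\le h\}$. If they never enter it, all $k$ losses stay above $h$.

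On this sublevel set, $\sum_i\nu_i\ge a/2>k\delta$, so the set is contained in $O_1\cup\dots\cup O_k$. Let $O_J$ contain the entry point. The index $J$ depends on the seed but not on $j$. After entry, each path stays in the sublevel set, and by continuity it stays in $O_J$. If $j\ne J$, then $\nu_j\le\delta$ there, so $\mathcal L_j\ge1-a-\delta\ge1-2a$.

Thus $\mathcal L_j$ can drop below $1-2a$ only on the event $\{J=j\}$. These $k$ events are disjoint, so one of them has probability at most $1/k$. $\square$

### B.2 Proof of Proposition 1

Let both networks have $W^{(0)}=cd^{-1/q}I$ and $R=d^{-1/2}\mathbf 1$. Let their encoders be $d^{-1/2}$ times the projections onto the first $d$ and the last $d$ input coordinates, respectively. Both networks lie in $\Theta_d$.

On the one-node graph with feature $x$, let $\bar Z(x)$ be the average of their outputs. For every unit vector $x$,
$$\bar Z(x)+\bar Z(-x)=\tfrac12cd^{-1-1/q}\sum_{i=1}^{2d}|x_i|\ge\tfrac12cd^{-1-1/q}.$$
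The encoder of any width-$d$ network annihilates some unit vector $x\in\mathbb R^{2d}$, so that network outputs zero at both $x$ and $-x$. At one of these two inputs, its error is at least $\frac14cd^{-1-1/q}$. Since $L=1$, we have $c=K-1$. $\square$
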